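\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Sharp Trade-off Between Adaptivity and Junta Size\\ in Relaxed Tolerant Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large $k'$ must be for a tester with $r$ rounds of adaptivity and $\poly(k)$ queries to distinguish Boolean functions that are $\eps_1$-close to a $k$-junta from those that are $\eps_2$-far from all $k'$-juntas. For every fixed $r\ge 1$ and all constants $0<\eps_1<\eps_2<1/2$, the threshold is $k'=k^{1+1/r}$, up to polylogarithmic factors. If $k'=k^{1+\alpha}$ for a constant $\alpha<1/r$, then $2^{k^{\Omega(1)}}$ queries are necessary, while $\poly(k)$ queries suffice for some $k'=O(k^{1+1/r})$. Non-adaptive testers need $2^{\tilde\Omega(\sqrt k)}$ queries for every $k'=\poly(k)$, which is tight. When $k'=k\log^3k$, polynomial-query testers need $\Omega(\log k/\log\log k)$ rounds, and $O(\log k/\log\log k)$ rounds suffice.
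\end{abstract}

\section{Introduction}

\noindent\textbf{Junta Testing.}
A function $f:\{0,1\}^n\to\{\pm1\}$ is a \emph{$k$-junta} if some $k$ of its variables determine its value. The problem of distinguishing $k$-juntas from functions far from all $k$-juntas, given query access to $f$, goes back to Fischer et al.~\cite{FKR}. For constant distance its query complexity is $\tilde\Theta(k)$ with adaptive queries \cite{Bla09,CG04} and $\tilde\Theta(k^{3/2})$ with non-adaptive ones \cite{Bla08,CST}. In this model, then, adaptivity saves only a polynomial factor.\medskip

\noindent\textbf{Previous Results on Tolerant Junta Testing.}
A \emph{tolerant} tester \cite{PRR} must accept every function that is $\eps_1$-close to a $k$-junta and reject every function that is $\eps_2$-far from all of them. Write $\eps=\eps_2-\eps_1$. For small constant $\eps$, the non-adaptive complexity is $2^{\tilde\Theta(\sqrt k)}$ \cite{PRW,CDL,NP}, and adaptive testers can do with $2^{\tilde O(k^{1/3})}$ queries \cite{CPS}. Chen and Patel \cite{CP} proved a $k^{\Omega(\log(1/\eps))}$ lower bound for adaptive testers, and Tal and Yuan \cite{TY} extended it to distances near $1/2$. These adaptive lower bounds are polynomial when $\eps$ is constant.\medskip

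\noindent\textbf{Relaxed Tolerant Junta Testing.}
Polynomial-query testers become possible if the rejection condition refers to larger juntas. A \emph{$(k,k',\eps_1,\eps_2)$-tester} accepts functions $\eps_1$-close to a $k$-junta and rejects functions $\eps_2$-far from all $k'$-juntas, each with probability at least $2/3$. With $\poly(k,1/\eps)$ queries, Blais et al.~\cite{BCE} achieve $k'=4k$ when $\eps_2\ge16\eps_1$. For arbitrary $\eps_1<\eps_2$, De, Mossel and Neeman \cite{DMN} achieve $k'=O(k^2/\eps^2)$, and Iyer, Tal and Whitmeyer \cite{ITW} achieve $k'=O(k/\eps^2)$. Chen and Patel \cite{CP} showed that $\poly(k,1/\eps)$ queries cannot achieve $k'=k+o(k)$.

The hard functions in all of the lower bounds above depend on $O(k)$ variables, so those bounds say nothing once $k'/k$ is large. Meanwhile, the improvement from $k^2$ to $k$ in \cite{ITW} uses a great deal of adaptivity: the tester selects one variable at a time and makes new queries after each selection. We show that adaptivity is needed for any polynomial improvement over $k^2$, and we determine how much.\medskip

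\noindent\textbf{Our Contribution.}
Following Canonne and Gur \cite{CG17}, a tester has \emph{$r$ rounds of adaptivity} if it makes its queries in $r+1$ batches, each of which may depend on the answers to earlier batches. Non-adaptive testers have $r=0$. Our main result is an exponential lower bound that holds for polynomially large $k'/k$ and for gaps as wide as $\eps_1=0.01$, $\eps_2=0.49$.

\begin{theorem}\label{thm:lower}
Fix an integer $r\ge0$ and constants $0<\eps_1<\eps_2<1/2$ and $\alpha\ge0$ with $\alpha r<1$. Every $(k,k^{1+\alpha},\eps_1,\eps_2)$-tester with $r$ rounds of adaptivity has query complexity
\[
\exp\Big(\Omega\big(k^{(1-\alpha r)/(3r+2)}/\log^2k\big)\Big).
\]
\end{theorem}

For $r=0$ the bound is $2^{\tilde\Omega(\sqrt k)}$ for every $\alpha$. The non-adaptive tester of Nadimpalli and Patel \cite{NP} matches this already with $k'=k$. For $r\ge1$, the condition $\alpha<1/r$ cannot be weakened:

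\begin{theorem}\label{thm:upper}
For all integers $r\ge1$, $k\ge2$ and all $0\le\eps_1<\eps_2\le1/2$, there is a $(k,k',\eps_1,\eps_2)$-tester with $r$ rounds of adaptivity and $\poly(k,r,1/\eps)$ queries, where $k'=140\,r^2k^{1+1/r}/\eps^2$.
\end{theorem}

So at a constant gap, the quadratic junta size of \cite{DMN} has the best exponent that a polynomial-query tester can achieve with one round. With two rounds the best exponent is $3/2$, with three it is $4/3$, and so on. For each fixed $r\ge1$, the promise problem of Theorem~\ref{thm:upper} with $\eps_1=0.01$ and $\eps_2=0.49$ takes $\poly(k)$ queries with $r$ rounds and $2^{k^{\Omega(1)}}$ queries with $r-1$ rounds.

Our lower bound also applies when $r$ grows with $k$. This determines the adaptivity needed for nearly linear junta size.

\begin{corollary}\label{cor:rounds}
Fix constants $0<\eps_1<\eps_2<1/2$ and $A\ge3$. A $(k,k\log^Ak,\eps_1,\eps_2)$-tester with $\poly(k)$ queries needs $\Omega(\log k/\log\log k)$ rounds of adaptivity, and $O(\log k/\log\log k)$ rounds suffice.
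\end{corollary}

The lower bound in Corollary~\ref{cor:rounds} carries over to all smaller $k'$, and hence to the problems solved in \cite{BCE,ITW}. Chen and Patel asked whether polynomial-query $(k,2k,\eps_1,\eps_2)$-testers can be ruled out. We rule them out for $o(\log k/\log\log k)$ rounds, even at a constant gap. We do not prove a lower bound for unrestricted adaptivity.

Our hard functions are signs of Gaussian fields. The covariance of the field is a product of $r+1$ \emph{masks} and one last factor, which decides whether the function is close to a junta. Mask $j$ has a secret set of variables and a distance scale $t_j$. A tester that does not know the secret cannot flip $t_j$ variables without flipping many secret ones, and then the two values it sees are nearly independent. Below distance $t_j$, the later factors reveal almost nothing. Each batch therefore uncovers at most one secret. The main work is to arrange that $t_1$ and all ratios $t_{j+1}/t_j$ are only slightly larger than $k'/k$. We need $t_{r+1}$ to be somewhat smaller than $k'$, and this gives the threshold $(k'/k)^r=k$.

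Several ideas come from earlier work. Hiding a set of variables that distant queries are unlikely to avoid is central to \cite{PRW,CP,CDL}. Chen and Patel proposed attacking adaptive testers with distributions that agree on Hamming balls, and our construction nests approximate versions of such distributions. Revealing one layer per round is a standard plan for round lower bounds; see for example \cite{BS}. We match moments using alternating weights on the perfect squares, as in \v{S}palek's dual polynomial for OR \cite{Spa}. Our tester combines random partitions \cite{FKR} with the influence thresholding of \cite{DMN}, and iterates it in the spirit of \cite{ITW}.\medskip

\noindent\textbf{Notation.}
We write $\log$ for the base-two logarithm, $e_1,\dots,e_m$ for the standard basis of $\R^m$, and $e_0$ for the zero vector. For strings $x,x'$, let $x\triangle x'$ be the set of coordinates where they differ. The class of $k$-juntas is $\calJ_k$, and $\calJ_S$ is the class of Boolean functions of the variables in $S$. Norms of functions refer to the uniform distribution.

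Let $A_Sf=\sum_{T\subseteq S}\hat f(T)\chi_T$ be the average of $f$ over the variables outside $S$. For Boolean $f$ we have $\|A_Sf\|_1=1-2\dist(f,\calJ_S)$, and we put $\corr_k(f)=\max_{|S|\le k}\|A_Sf\|_1$. As in \cite{OD}, $\mathrm T_\rho$ is the noise operator and $\Inf_i(g)=\sum_{T\ni i}\hat g(T)^2$.

Sheppard's formula (see \cite{OD}) says that jointly Gaussian standard variables $X,Y$ with correlation $\kappa$ have opposite signs with probability $\arccos(\kappa)/\pi$. For $\kappa\in[0,1]$ it follows that
\begin{equation}\label{eq:sheppard}
\Pr[\sgn X\ne\sgn Y]\le\sqrt{(1-\kappa)/2},\qquad \E[\sgn X\cdot\sgn Y]=\tfrac2\pi\arcsin\kappa\le\kappa .
\end{equation}

\section{Lower Bounds for Testers with Limited Adaptivity}\label{sec:lower}

We prove a more general bound, in which the number of rounds and the distances may depend on $k$.

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ with the following property. Let $r\ge0$ and $k'\ge k\ge2$ be integers, let $0<\eta<1/4$, and put
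\[
D=c\left(\frac{\eta}{(r+1)\log k'}\right)^2\left(\frac{k^{r+1}}{(k')^r}\right)^{1/(3r+2)}.
\]
If $D\ge\log k$, then every $(k,k',\eta,\frac12-\eta)$-tester with $r$ rounds of adaptivity makes at least $2^D$ queries. This holds even for functions of $O(k')$ variables.
\end{theorem}

Theorem~\ref{thm:lower} follows by taking $k'=\lfloor k^{1+\alpha}\rfloor$ and $\eta=\min\{\eps_1,\frac12-\eps_2\}$.

The masks come from the following lemma. It gives random vectors that usually equal a prescribed basis vector, although their Laplace transforms near the origin hardly depend on which one. Define
\[
\omega(m,d,\delta)=\frac{\delta}{700\,d\ln(2m)}.
\]
The logarithmic dependence on $m$ is what will give the sharp threshold.

\begin{lemma}\label{lem:hiding}
Let $m,d\ge1$ be integers and let $0<\delta<1$. There are probability distributions $\mu_0,\mu_1,\dots,\mu_m$ on $[0,\infty)^m$, with Laplace transforms $L_b(u)=\E_{X\sim\mu_b}[e^{-\langle u,X\rangle}]$, such that for every $b$:
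\begin{enumerate}
\item[(i)] $\mu_b$ has mass at least $1-\delta$ at $e_b$, and the rest of its mass lies in $[1,\infty)^m$;
\item[(ii)] $|L_b(u)-L_0(u)|\le2^{-d}$ for all $u\in[0,\infty)^m$ with $\|u\|_1\le\omega(m,d,\delta)$.
\end{enumerate}
\end{lemma}

The proof is at the end of this section. For $u\ge0$, property (i) gives
\begin{equation}\label{eq:laplace}
L_0(u)\ge1-\delta,\qquad (1-\delta)e^{-u_b}\le L_b(u)\le e^{-u_b}\quad(1\le b\le m).
\end{equation}

The index $b$ will name a block of variables. We need small blocks such that every large set of variables meets many of them. Random partitions give this; see Appendix~\ref{app}.

\begin{lemma}\label{lem:blocks}
Let $N\ge2$ and $P\ge1$ be integers, $h=\lceil64\ln N\rceil$ and $m=hP$. If $N/P\ge3\ln(4m)$, there are sets $B_1,\dots,B_m\subseteq[N]$ such that:
\begin{enumerate}
\item[(i)] each has size at most $2N/P$, and every element of $[N]$ lies in exactly $h$ of them;
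\item[(ii)] for every $Z\subseteq[N]$ with $|Z|\ge32P$, at least $m/2$ indices $b$ satisfy $|Z\cap B_b|\ge|Z|/(2P)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{The construction.}
There is one free parameter, a positive integer $d$, which we choose in the proof of Theorem~\ref{thm:general}. Put
\[
R=r+1,\quad C=k'/k,\quad N=2k',\quad P=\lceil8RdC\rceil,\quad \tau=\eta^2/6,\quad a=\lceil\log(20N/\eta^2)\rceil,
\]
and let $h$ and $m$ be as in Lemma~\ref{lem:blocks}. The distance scales and the rate of the last factor are
\[
\Gamma=\frac{2m}{\omega(m,d,\tau/(Rd))},\qquad t_j=32P\,\Gamma^{j-1}\quad(1\le j\le R),\qquad q=\frac{\omega(1,d,\tau)}{t_R}.
\]
Note that $\Gamma\ge1$ and $q\le1$. Until we choose $d$, we assume
\begin{equation}\label{eq:conditions}
N/P\ge3\ln(4m),\qquad a\le k/2,\qquad qk'\ge8\ln(1/\eta).
\end{equation}

Fix blocks $B_1,\dots,B_m$ from Lemma~\ref{lem:blocks}. Each has at most $2N/P\le k/(2Rd)$ elements. Let $L_0,\dots,L_m$ be given by Lemma~\ref{lem:hiding} with parameters $(m,d,\tau/(Rd))$, and let $L_0^*,L_1^*$ be given by the same lemma with parameters $(1,d,\tau)$. For $Z\subseteq[N]$ and $j\in[R]$, define $u^j(Z)\in\R^m$ by
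\[
u^j(Z)_b=\frac{2P}{t_j}\,|Z\cap B_b|.
\]
A \emph{secret} for level $j$ is a tuple $\sigma_j=(\sigma_{j,1},\dots,\sigma_{j,d})\in[m]^d$. The corresponding mask, and a version of it that has no secret, are
\[
M_j(Z)=\prod_{i=1}^dL_{\sigma_{j,i}}(u^j(Z)),\qquad M_j^\circ(Z)=L_0(u^j(Z))^d.
\]
Given $\sigma=(\sigma_1,\dots,\sigma_R)$, define
\begin{align*}
K_\ell(Z)&=L_0^*(q|Z|)\prod_{j\le\ell}M_j(Z)\prod_{\ell<j\le R}M_j^\circ(Z)\qquad(0\le\ell\le R),\\
K_{R+1}(Z)&=L_1^*(q|Z|)\prod_{j\le R}M_j(Z).
\end{align*}
Each $K_\ell$ is an average of functions $Z\mapsto\prod_{i\in Z}\rho_i$ with all $\rho_i\in[0,1]$. For such a function, the matrix indexed by $x,x'\in\{0,1\}^N$ with $Z=x\triangle x'$ is a tensor product of positive semidefinite $2\times2$ matrices. Hence $K_\ell(x\triangle x')$ is a positive semidefinite matrix with unit diagonal.

Our functions take as input an \emph{address} $w\in\{0,1\}^a$ and a string $x\in\{0,1\}^N$. For $0\le\ell\le R+1$, we draw $\bff\sim\calD_\ell$ in three steps.
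\begin{enumerate}
\item Choose the secrets $\sigma_1,\dots,\sigma_R$ independently and uniformly.
\item Independently for each address $w$, draw a centered Gaussian vector $(\bG(w,x))_{x\in\{0,1\}^N}$ with
\[
\E[\bG(w,x)\bG(w,x')]=\tau\cdot\mathbf 1[x=x']+(1-\tau)K_\ell(x\triangle x').
\]
\item Set $\bff(w,x)=\sgn\bG(w,x)$.
\end{enumerate}
We take $\calD_{YES}=\calD_R$ and $\calD_{NO}=\calD_{R+1}$. The other distributions serve as hybrids.\medskip

\noindent\textbf{Indistinguishability.}
For $\ell\in[R]$, say that $Z\subseteq[N]$ \emph{evades} $\sigma_\ell$ if $|Z|\ge t_\ell$ and $M_\ell(Z)>e^{-d/4}$. Only such sets give noticeable information about the levels after $\ell$.

\begin{lemma}\label{lem:evade}
Let $\ell\in[R]$. A fixed set $Z$ evades a uniformly random $\sigma_\ell$ with probability at most $e^{-d/8}$. If $Z$ does not evade $\sigma_\ell$, then $|K_{\ell'}(Z)-K_\ell(Z)|\le Re^{-d/4}$ for all $\ell\le\ell'\le R+1$, whatever the other secrets are.
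\end{lemma}

\begin{proof}
If $|Z|\ge t_\ell$, then Lemma~\ref{lem:blocks}(ii) gives $u^\ell(Z)_b\ge1$ for at least half of the indices $b$. By Hoeffding's inequality, at least $d/4$ entries of $\sigma_\ell$ are such indices, except with probability $e^{-d/8}$. In that case \eqref{eq:laplace} gives $M_\ell(Z)\le e^{-d/4}$. This proves the first assertion.

Suppose now that $Z$ does not evade $\sigma_\ell$. All factors of $K_\ell(Z)$ and $K_{\ell'}(Z)$ lie in $[0,1]$. If $|Z|\ge t_\ell$, then both products contain the factor $M_\ell(Z)\le e^{-d/4}$, and we are done. If $|Z|<t_\ell$, then $q|Z|\le\omega(1,d,\tau)$, and for every $j>\ell$,
\[
\|u^j(Z)\|_1=\frac{2Ph|Z|}{t_j}\le\frac{2m}{\Gamma}=\omega\big(m,d,\tau/(Rd)\big).
\]
The two products differ in at most $(R-1)d+1\le Rd$ Laplace transforms. By Lemma~\ref{lem:hiding}(ii), replacing these one at a time changes the product by at most $Rd\,2^{-d}\le Re^{-d/4}$ in total.
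\end{proof}

Because of the diagonal term $\tau$, small changes in the covariance stay undetectable under adaptive queries. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gaussian}
Let $\bG,\bG'$ be centered Gaussian vectors on a finite index set, with covariance matrices $\Sigma,\Sigma'\succeq\tau I$. Suppose a deterministic algorithm adaptively reads $Q$ distinct entries. Let $\xi\ge0$, and let $E$ be the event that it reads two entries $v,v'$, possibly equal, with $|\Sigma_{vv'}-\Sigma'_{vv'}|>\xi$. Then its sequences of answers under $\bG$ and under $\bG'$ have total variation distance at most $\Pr_{\bG}[E]+Q^2\xi/\tau$.
\end{lemma}

\begin{lemma}\label{lem:indist}
If a deterministic algorithm makes at most $Q$ queries in $R$ batches, then its acceptance probabilities under $\calD_{YES}$ and $\calD_{NO}$ differ by at most $2R^4Q^2e^{-d/8}/\tau$.
\end{lemma}

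\begin{proof}
We may assume that the bound is less than $1$, so that $RQ<2^d\le2^N$. We can therefore pad each batch to exactly $Q$ new, distinct points. We record the real value of $\bG$ as the answer to each query; the algorithm uses only its sign.

Let $\Pi(\ell,\ell')$ be the joint distribution of $\sigma$ and the answers to the first $\ell$ batches under $\calD_{\ell'}$. For $0\le\ell\le R$, put
\[
\Delta_\ell=\max_{\ell\le\ell'\le R+1}d_{TV}\big(\Pi(\ell,\ell),\Pi(\ell,\ell')\big).
\]
Then $\Delta_0=0$, and it suffices to bound $\Delta_R$.

Fix $\ell\in[R]$. Let $E_\ell$ be the event that the first $\ell$ batches contain queries $(w,x)$ and $(w',x')$ for which $x\triangle x'$ evades $\sigma_\ell$. Condition on $\sigma$, apply Lemma~\ref{lem:gaussian} to the first $\ell$ batches with $\xi=Re^{-d/4}$, and average over $\sigma$. By Lemma~\ref{lem:evade}, this gives
\[
\Delta_\ell\le\Pr_{\calD_\ell}[E_\ell]+(RQ)^2Re^{-d/4}/\tau.
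\]
The event $E_\ell$ is determined by $\sigma$ and the answers to the first $\ell-1$ batches. Therefore
\[
\Pr_{\calD_\ell}[E_\ell]\le\Pr_{\calD_{\ell-1}}[E_\ell]+\Delta_{\ell-1}.
\]
Under $\calD_{\ell-1}$, the field is independent of $\sigma_\ell$, and so are the queries. By Lemma~\ref{lem:evade} and a union bound, $\Pr_{\calD_{\ell-1}}[E_\ell]\le(RQ)^2e^{-d/8}$. Thus $\Delta_\ell\le\Delta_{\ell-1}+2R^3Q^2e^{-d/8}/\tau$, and summing over $\ell$ proves the lemma.
\end{proof}

\noindent\textbf{Distances to juntas.}
Write $\bff_w=\bff(w,\cdot)$. Conditioned on $\sigma$, these $2^a$ functions are independent.

\begin{lemma}\label{lem:no}
With probability at least $0.99$, a function $\bff\sim\calD_{NO}$ satisfies $\dist(\bff,\calJ_{k'})>\frac12-\eta$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and a set $S\subseteq[N]$ of size $k'$. By \eqref{eq:laplace} applied to $L_1^*$, the correlation of $\bG(w,x)$ and $\bG(w,x')$ lies between $0$ and $e^{-q|x\triangle x'|}$. Let $x$ be uniform, and obtain $x'$ by resampling the $k'$ coordinates outside $S$. By \eqref{eq:sheppard} and \eqref{eq:conditions},
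\[
\E\|A_S\bff_w\|_2^2=\E[\bff_w(x)\bff_w(x')]\le\Big(\frac{1+e^{-q}}2\Big)^{k'}\le e^{-qk'/4}\le\eta^2.
\]
Hence $\E\|A_S\bff_w\|_1\le\eta$. By Hoeffding's inequality, the average of $\|A_S\bff_w\|_1$ over $w$ reaches $2\eta$ with probability at most $\exp(-2\eta^22^a)\le e^{-40N}$. Take a union bound over the at most $2^N$ sets $S$. Every $k'$-junta is a function of $w$ and the variables in some such $S$, so $\corr_{k'}(\bff)<2\eta$ with probability at least $0.99$.
\end{proof}

\begin{lemma}\label{lem:yes}
With probability at least $0.99$, a function $\bff\sim\calD_{YES}$ satisfies $\dist(\bff,\calJ_k)\le\eta$.
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $S$ be the union of the $Rd$ blocks $B_{\sigma_{j,i}}$. Then $|S|\le k/2$. If $Z\cap S=\emptyset$, then \eqref{eq:laplace} gives
\[
K_R(Z)\ge(1-\tau)\Big(1-\frac\tau{Rd}\Big)^{Rd}\ge1-2\tau.
\]
So if $x$ and $x'$ agree on $S$, the correlation of $\bG(w,x)$ and $\bG(w,x')$ is at least $1-3\tau$.

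Let $x$ be uniform, and obtain $x'$ by resampling the coordinates outside $S$. Apply the inequality $\min\{p,1-p\}\le2p(1-p)$ for each setting of the variables in $S$, and then use \eqref{eq:sheppard}. We obtain
\[
\E[\dist(\bff_w,\calJ_S)]\le\Pr[\bff_w(x)\ne\bff_w(x')]\le\sqrt{3\tau/2}=\eta/2.
\]
By Hoeffding's inequality, the average of $\dist(\bff_w,\calJ_S)$ over $w$ exceeds $\eta$ with probability at most $\exp(-\eta^22^a/2)\le e^{-10N}$. This average is the distance from $\bff$ to the nearest function of $w$ and the variables in $S$. Such a function is a $k$-junta, since $a+|S|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $d=\lceil100D\rceil$, so that $d\le101D$. Put $\lambda=R(\log k')/\eta$, so that $D=c\lambda^{-2}(k/C^r)^{1/(3r+2)}$. All implied constants below are absolute and independent of $c$. Since $1\le D\le c\sqrt k/\lambda^2$, we have
\[
\lambda^2\le c\sqrt k\qquad\text{and}\qquad Rd\le101c\sqrt k/\lambda.
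\]

We first check \eqref{eq:conditions} for sufficiently small $c$. Since $P\le9RdC$, we have $N/P\ge2k/(9Rd)\ge\lambda/(500c)$. In particular $P\le N$, so $\ln(4m)=O(\log k')=O(\lambda)$, and the first condition holds. The second holds because $a=O(\lambda)=O(c\sqrt k)$. For the third, $m=O(RdC\log k')$ gives
\[
\Gamma=\frac{1400\,mRd^2\ln(2m)}{\tau}=O(Cd^3\lambda^2),\qquad \frac1q=O\Big(\frac{RCd^2}{\eta^2}\Big)\cdot\Gamma^r.
\]
So there is an absolute constant $A_0\ge1$ with
\[
\frac{8\ln(1/\eta)}q\le A_0Cd^2\lambda^3\,(A_0Cd^3\lambda^2)^r\le C^{r+1}(A_0\lambda^2d)^{3r+2}\le(101A_0c)^{3r+2}\,Ck.
\]
The right side is at most $k'$ once $c\le1/(101A_0)$.

Now suppose that a tester with $r$ rounds of adaptivity makes $Q<2^D$ queries. By Lemmas~\ref{lem:no} and~\ref{lem:yes}, its acceptance probabilities under $\calD_{YES}$ and $\calD_{NO}$ differ by at least $0.3$. The same is then true for some fixing of its coins. On the other hand, $2R^4/\tau\le12\lambda^4\le k\le2^D$ for small $c$. Lemma~\ref{lem:indist} therefore bounds the difference by $2^{3D}e^{-12.5D}<0.01$, a contradiction. The functions we used have $N+a\le3k'$ variables.
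\end{proof}

It remains to construct the distributions in Lemma~\ref{lem:hiding}.

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
We first find a density that changes little when shifted along any coordinate axis, with a single bound for all $m$ axes. Put $g=2\ln(2m)$. Let $\phi$ be the probability density that is proportional to $e^{-g|t-3/2|}$ on $[1,2]$ and zero elsewhere. Its normalizing constant is $\frac2g(1-\frac1{2m})\ge\frac1g$.

Let $0<s\le1/(2g)$. If $t$ and $t-s$ both lie in $[1,2]$, then $|\phi(t-s)-\phi(t)|\le(e^{gs}-1)\phi(t)\le2gs\,\phi(t)$. The values of $t$ for which exactly one of them lies in $[1,2]$ form a set of length $2s$. For such $t$, the point in $[1,2]$ is within $s$ of an endpoint, where $\phi\le ge^{-g/2+gs}\le g/m$. So for all $t$,
\[
|\phi(t-s)-\phi(t)|\le2gs\,\phi(t)+\psi(t),\qquad\text{where }\psi\ge0\text{ and }\int\psi\le2gs/m.
\]
The product density $\Phi(x)=\prod_{b=1}^m\phi(x_b)$ therefore satisfies
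\[
\max_{b\in[m]}|\Phi(x-se_b)-\Phi(x)|\le2gs\,\Phi(x)+\sum_{b=1}^m\psi(x_b)\prod_{b'\ne b}\phi(x_{b'}),
\]
and the right side has integral at most $4gs$.

Let $Y$ have density $\Phi$. For $\theta\ge2g$, let $\nu_\theta$ be the density of $\theta Y$, and put
\[
\bar\nu_\theta(x)=\max_{b\in[m]}|\nu_\theta(x-e_b)-\nu_\theta(x)|.
\]
Rescaling the estimate above with $s=1/\theta$ gives $\int\bar\nu_\theta\le4g/\theta$. Also, $\bar\nu_\theta$ vanishes outside $[1,\infty)^m$.

Next we choose weights that cancel the low-order moments. Set $\Theta=16g/\delta$ and $\theta_i=\Theta i^2$ for $0\le i\le d$, and let
\[
c_0=1,\qquad c_i=2(-1)^i\binom{2d}{d+i}\Big/\binom{2d}{d}\quad(1\le i\le d).
\]
Then $|c_i|\le2$. The finite difference $\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}p(i)$ vanishes for every polynomial $p$ of degree less than $2d$. Taking $p(i)=i^{2j}$ gives
\begin{equation}\label{eq:moments}
\sum_{i=0}^dc_i\theta_i^{\,j}=0\qquad(0\le j<d),
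\end{equation}
where $0^0=1$.

For $0\le b\le m$, define
\[
F_b(x)=\sum_{i=1}^d\Big(|c_i|\,\bar\nu_{\theta_i}(x)+c_i\big(\nu_{\theta_i}(x-e_b)-\nu_{\theta_i}(x)\big)\Big).
\]
Each summand is nonnegative and vanishes outside $[1,\infty)^m$. The integral $\beta=\int F_b$ does not depend on $b$, and
\[
\beta=\sum_{i=1}^d|c_i|\int\bar\nu_{\theta_i}\le\frac{8g}\Theta\sum_{i\ge1}\frac1{i^2}\le\delta.
\]
Let $\mu_b$ consist of an atom of mass $1/(1+\beta)$ at $e_b$ together with the density $F_b/(1+\beta)$. This is a probability distribution, and it satisfies (i).

In the difference $\mu_b-\mu_0$ the terms $\bar\nu_{\theta_i}$ cancel. So for $b\ge1$,
\[
L_b(u)-L_0(u)=\frac{e^{-u_b}-1}{1+\beta}\;\E\Big[\sum_{i=0}^dc_i\,e^{-\theta_i\langle u,Y\rangle}\Big].
\]
Expand each exponential to degree $d-1$. By \eqref{eq:moments}, the Taylor polynomials sum to zero. The remainder for $i=0$ is zero. For $i\ge1$ we have $0\le\theta_i\langle u,Y\rangle\le2\Theta d^2\|u\|_1$, so the remainder has absolute value at most
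\[
\frac{(2\Theta d^2\|u\|_1)^d}{d!}\le(2e\Theta d\|u\|_1)^d\le\Big(\frac{64e}{700}\Big)^d\le4^{-d}
\]
when $\|u\|_1\le\omega(m,d,\delta)$. Hence $|L_b(u)-L_0(u)|\le2d\,4^{-d}\le2^{-d}$, which is (ii).
\end{proof}

\section{A Matching Tester}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The tester partitions the variables at random and builds a growing collection of parts. Each batch reduces, by a factor of $k^{1/r}$, a bound on the number of uncollected parts that a typical Fourier set inside the best junta meets.

Let $k'$ be as in Theorem~\ref{thm:upper}, and put
\[
s_j=k^{1-j/r}\quad(0\le j\le r),\qquad \rho_j=1-\frac1{s_{j-1}},\quad \zeta_j=\frac{\eps^2s_j}{70rk}\quad(1\le j\le r).
\]
Also put $\rho=1-\eps/(4k)$, $g=\mathrm T_\rho f$ and $W=\lceil10k'k^2(4/\eps)^6\rceil$. The tester works as follows.
\begin{enumerate}
\item Assign each variable independently and uniformly to one of $W$ parts. Let $H_0=\emptyset$. Once a collection $H_j$ of parts is defined, let $N_j(T)$ be the number of parts outside $H_j$ that $T\subseteq[n]$ meets.
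\item For $j=1,\dots,r$, use batch $j$ to estimate
\[
I_{j,p}=\sum_{T\text{ meets }p}\hat f(T)^2\rho_j^{\,N_{j-1}(T)-1}
\]
to within $\zeta_j/2$, for every part $p\notin H_{j-1}$. Form $H_j$ by adding to $H_{j-1}$ the parts whose estimate is at least $\zeta_j$.
\item Let $U$ be the union of the parts in $H_r$. Use batch $r+1$ to estimate $\|A_Ug\|_1$ to within $\eps/4$. Accept if and only if the estimate is at least $1-\eps_1-\eps_2$.
\end{enumerate}

To carry out Step 2, draw $x$ uniformly. Obtain $y$ by resampling each part outside $H_{j-1}\cup\{p\}$, independently with probability $1-\rho_j$. Obtain $y'$ from $y$ by also resampling $p$. Expanding in the Fourier basis gives $\E[f(x)(f(y)-f(y'))]=I_{j,p}$. So $O(\zeta_j^{-2}\log(rW))$ samples per part make all estimates in Step 2 accurate with probability at least $0.9$.

For Step 3, note that $A_Ug(x)=\E[f(y)]$, where $y$ is $\rho$-correlated with $x$ on $U$ and uniform elsewhere. Draw $O(\eps^{-2})$ points $x$, estimate $A_Ug(x)$ from $O(\eps^{-2})$ samples at each, and average the absolute values. This is accurate with probability at least $0.9$. In total there are $r+1$ batches and $\poly(k,r,1/\eps)$ queries.

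We will twice use the inequality $t\gamma^{t-1}\le1+\gamma+\dots+\gamma^{t-1}\le1/(1-\gamma)$, which holds for integers $t\ge1$ and $0<\gamma<1$.

\begin{lemma}\label{lem:complete}
If all estimates in Step 2 are accurate, then $|H_r|\le k'$ and $\|A_Ug\|_1\ge\corr_k(f)-\eps/2$.
\end{lemma}

\begin{proof}
By Parseval's identity,
\[
\sum_{p\notin H_{j-1}}I_{j,p}=\sum_T\hat f(T)^2N_{j-1}(T)\rho_j^{\,N_{j-1}(T)-1}\le s_{j-1}.
\]
Each part added in batch $j$ has $I_{j,p}\ge\zeta_j/2$. So at most $2s_{j-1}/\zeta_j=k'/r$ parts are added, and $|H_r|\le k'$.

Let $S$ be a set of size at most $k$ with $\|A_Sf\|_1=\corr_k(f)$. Consider $T\subseteq S$ with $T\not\subseteq U$. Then $N_0(T)\le k=s_0$ and $N_r(T)\ge1=s_r$. Taking the least $j\ge1$ with $N_j(T)\ge s_j$, we see that $T$ belongs to one of the families
\[
\mathcal T_j=\{T\subseteq S:\ N_{j-1}(T)\le s_{j-1}\text{ and }N_j(T)\ge s_j\}.
\]
For $T\in\mathcal T_j$ we have $\rho_j^{\,N_{j-1}(T)-1}\ge(1-1/s_{j-1})^{s_{j-1}-1}\ge1/e$. At most $k$ parts meet $S$, and every part outside $H_j$ has $I_{j,p}\le3\zeta_j/2$. Hence
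\[
\frac{s_j}e\sum_{T\in\mathcal T_j}\hat f(T)^2\le\sum_{\substack{p\notin H_j\\ p\text{ meets }S}}I_{j,p}\le\frac{3k\zeta_j}2.
\]
So $\mathcal T_j$ has Fourier weight at most $3e\eps^2/(140r)\le\eps^2/(16r)$. Summing over $j$ gives $\|A_Sf-A_{S\cap U}f\|_2\le\eps/4$. We also have $\|A_{S\cap U}(f-g)\|_2\le1-\rho^k\le\eps/4$. Averaging over variables cannot increase the $L_1$ norm, so
\[
\|A_Ug\|_1\ge\|A_{S\cap U}g\|_1\ge\|A_Sf\|_1-\eps/2.\qedhere
\]
\end{proof}

The set $U$ may contain far more than $k'$ variables. The next lemma shows that one variable from each part is enough.

\begin{lemma}\label{lem:sound}
With probability at least $0.9$ over the partition, every union $V$ of at most $k'$ parts satisfies $\|A_Vg\|_1\le\corr_{k'}(f)+\eps/4$.
\end{lemma}

\begin{proof}
We have $\sum_i\Inf_i(g)=\sum_T|T|\rho^{2|T|}\hat f(T)^2\le4k/\eps$. In each nonempty part $p$, choose a variable of largest influence on $g$ as its \emph{leader}. Let $J_p$ be the total influence of the other variables in $p$, with $J_p=0$ if $p$ is empty. If the influences in $p$ are $v_1\ge v_2\ge\cdots$, then
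\[
J_p^2=\sum_{i\ge2}v_i^2+2\sum_{2\le i<i'}v_iv_{i'}\le2\sum_{1\le i<i'}v_iv_{i'}.
\]
Two given variables share a part with probability $1/W$, so $\E[\sum_pJ_p^2]\le(4k/\eps)^2/W$. By Markov's inequality, $k'\sum_pJ_p^2\le(\eps/4)^4$ with probability at least $0.9$.

Assume this holds, and let $V^*$ be the set of leaders in $V$. By Cauchy--Schwarz,
\[
\|A_Vg-A_{V^*}g\|_2^2\le\sum_{i\in V\setminus V^*}\Inf_i(g)\le\Big(k'\sum_pJ_p^2\Big)^{1/2}\le(\eps/4)^2.
\]
Finally, $\|A_{V^*}g\|_1=\|\mathrm T_\rho A_{V^*}f\|_1\le\|A_{V^*}f\|_1\le\corr_{k'}(f)$, because $|V^*|\le k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $0.7$, all estimates are accurate and the conclusion of Lemma~\ref{lem:sound} holds. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the final estimate then lies between $\corr_k(f)-3\eps/4$ and $\corr_{k'}(f)+\eps/2$. If $f$ is $\eps_1$-close to a $k$-junta, the estimate is at least $1-2\eps_1-3\eps/4>1-\eps_1-\eps_2$, and the tester accepts. If $f$ is $\eps_2$-far from all $k'$-juntas, it is at most $1-2\eps_2+\eps/2<1-\eps_1-\eps_2$, and the tester rejects.
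\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For $r=\lceil\log k/\log\log k\rceil$ we have $k^{1/r}\le\log k$. Theorem~\ref{thm:upper} then gives $k'\le k\log^3k$ for all large $k$.

For the lower bound, apply Theorem~\ref{thm:general} with $k'=\lfloor k\log^Ak\rfloor$ and $\eta=\min\{\eps_1,\frac12-\eps_2\}$. Suppose that $3r+2\le\log k/((A+6)\log\log k)$. Then $k^{1/(3r+2)}\ge\log^{A+6}k$, while $(k'/k)^{r/(3r+2)}\le\log^Ak$ and $((r+1)\log k')^2=O(\log^4k)$. Hence $D=\Omega(\log^2k)$, and the tester needs $k^{\Omega(\log k)}$ queries.
\end{proof}

\section{Barriers to Stronger Lower Bounds}

Theorem~\ref{thm:lower} cannot be strengthened in three respects. For $r\ge1$, the range of $\alpha$ cannot be extended, by Theorem~\ref{thm:upper}, to any $\alpha>1/r$. For $r=0$, the exponent $1/2$ cannot be increased, by \cite{NP}. And the restriction on adaptivity cannot be dropped, since the tester of \cite{ITW} makes $\poly(k)$ queries for every fixed $\alpha>0$. For the same reason, a superpolynomial lower bound for unrestricted testers at a constant gap needs hard instances of a different kind. Their far functions cannot remain far when the junta size is multiplied by a large constant.

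Three quantitative questions are left unresolved here. First, we do not know the best exponent of $k$ in Theorem~\ref{thm:lower} when $r\ge1$. Our proof loses a factor $d^3$ per level, and we do not claim that this is necessary. Second, Theorem~\ref{thm:upper} loses a factor $r^2$ in the junta size, so it does not show that $O(\log k/\log\log k)$ rounds suffice for $k'=O(k)$. Third, our bounds match only at constant gaps. We do not know whether the factor $1/\eps^2$ in the junta size, which appears in \cite{DMN}, in \cite{ITW} and in Theorem~\ref{thm:upper}, is needed for $\poly(k,1/\eps)$ queries.

\begin{thebibliography}{FKR$^+$04}

\bibitem[BCE$^+$19]{BCE} E.~Blais, C.~Canonne, T.~Eden, A.~Levi and D.~Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{ACM Trans. Comput. Theory}, 2019.

\bibitem[Bla08]{Bla08} E.~Blais. Improved bounds for testing juntas. In \emph{RANDOM}, 2008.

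\bibitem[Bla09]{Bla09} E.~Blais. Testing juntas nearly optimally. In \emph{STOC}, 2009.

\bibitem[BS18]{BS} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.

\bibitem[CDL$^+$24]{CDL} X.~Chen, A.~De, Y.~Li, S.~Nadimpalli and R.~Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In \emph{SODA}, 2024.

\bibitem[CG04]{CG04} H.~Chockler and D.~Gutfreund. A lower bound for testing juntas. \emph{Inform. Process. Lett.}, 2004.

\bibitem[CG17]{CG17} C.~Canonne and T.~Gur. An adaptivity hierarchy theorem for property testing. In \emph{CCC}, 2017.

\bibitem[CP23]{CP} X.~Chen and S.~Patel. New lower bounds for adaptive tolerant junta testing. In \emph{FOCS}, 2023. arXiv:2304.10647.

\bibitem[CPS25]{CPS} X.~Chen, S.~Patel and R.~Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

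\bibitem[CST$^+$18]{CST} X.~Chen, R.~Servedio, L.-Y.~Tan, E.~Waingarten and J.~Xie. Settling the query complexity of non-adaptive junta testing. \emph{J. ACM}, 2018.

\bibitem[DMN19]{DMN} A.~De, E.~Mossel and J.~Neeman. Junta correlation is testable. In \emph{FOCS}, 2019.

\bibitem[FKR$^+$04]{FKR} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra and A.~Samorodnitsky. Testing juntas. \emph{J. Comput. System Sci.}, 2004.

\bibitem[ITW21]{ITW} V.~Iyer, A.~Tal and M.~Whitmeyer. Junta distance approximation with sub-exponential queries. In \emph{CCC}, 2021.

\bibitem[NP24]{NP} S.~Nadimpalli and S.~Patel. Optimal non-adaptive tolerant junta testing via local estimators. In \emph{STOC}, 2024.

\bibitem[O'D14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PRR06]{PRR} M.~Parnas, D.~Ron and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{J. Comput. System Sci.}, 2006.

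\bibitem[PRW22]{PRW} R.~K.~S.~Pallavoor, S.~Raskhodnikova and E.~Waingarten. Approximating the distance to monotonicity of Boolean functions. \emph{Random Structures Algorithms}, 2022.

\bibitem[Spa08]{Spa} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem[TY26]{TY} A.~Tal and W.~Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:lower}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Choose $h$ independent, uniformly random maps from $[N]$ to $[P]$, and take their $m=hP$ fibers as the blocks. Every element lies in exactly $h$ blocks. By a Chernoff bound, some block has more than $2N/P$ elements with probability at most $me^{-N/(3P)}\le1/4$.

Suppose (ii) fails for a set $Z$ of size $t\ge32P$. Then there is a set $\mathcal B$ of more than $m/2$ indices for which
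\[
X:=\sum_{b\in\mathcal B}|Z\cap B_b|<\frac{|\mathcal B|\,t}{2P}.
\]
For fixed $Z$ and $\mathcal B$, the variable $X$ is a sum of $ht$ independent indicators, one for each map and each element of $Z$. Its mean is $|\mathcal B|t/P\ge ht/2$. So it falls below half its mean with probability at most $e^{-ht/16}$. There are at most $2^m\le e^{ht/32}$ choices of $\mathcal B$ and at most $N^t\le e^{ht/64}$ choices of $Z$. Hence (ii) fails with probability at most $\sum_{t\ge32}e^{-ht/64}\le\sum_{t\ge32}2^{-t}<1/4$. Some choice of the maps therefore satisfies both (i) and (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
A sequence of answers $y\in\R^Q$ determines the sequence of entries read. Let $\Sigma_y$ and $\Sigma'_y$ be the corresponding $Q\times Q$ submatrices of $\Sigma$ and $\Sigma'$. Under $\bG$, the answers have density
\[
p(y)=(2\pi)^{-Q/2}\det(\Sigma_y)^{-1/2}\exp\big(-\tfrac12y^\top\Sigma_y^{-1}y\big).
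\]
Under $\bG'$ they have the analogous density $p'$.

Let $z_i$ be the $i$th answer minus its conditional mean given the earlier answers, divided by its conditional standard deviation. Under $\bG$, each $z_i$ is a standard Gaussian given the earlier answers. The Cholesky factorization of $\Sigma_y$ gives $y^\top\Sigma_y^{-1}y=\sum_iz_i^2$. Therefore $\E_{y\sim p}[y^\top\Sigma_y^{-1}y]=Q$.

Put $\beta=Q\xi/\tau$, and consider a sequence $y$ for which $E$ does not occur. The operator norm of $\Sigma_y-\Sigma'_y$ is at most $Q\xi=\beta\tau$. Since both matrices are at least $\tau I$, we get $\Sigma'_y\preceq(1+\beta)\Sigma_y$ and $\Sigma_y\preceq(1+\beta)\Sigma'_y$. It follows that $\det\Sigma'_y\le(1+\beta)^Q\det\Sigma_y$ and $(\Sigma'_y)^{-1}\preceq(1+\beta)\Sigma_y^{-1}$. Hence
\[
\frac{p'(y)}{p(y)}\ge(1+\beta)^{-Q/2}\exp\big(-\tfrac\beta2\,y^\top\Sigma_y^{-1}y\big)\ge1-\frac\beta2\big(Q+y^\top\Sigma_y^{-1}y\big).
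\]
The total variation distance equals $\E_{y\sim p}[\max\{0,1-p'(y)/p(y)\}]$, which is at most $\Pr_{\bG}[E]+\beta Q=\Pr_{\bG}[E]+Q^2\xi/\tau$.
\end{proof}

\end{document}
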